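\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{hypo}[theorem]{Hypothesis}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pb}{\bar{\mathbb P}}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\m}{\mathfrak m}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A short proof of the consistency of the maximum likelihood estimate
for non-homogeneous Markov-switching models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ailliot and P\`ene established the strong consistency of the maximum likelihood
estimator for Markov-switching autoregressive models in which the switching
probabilities depend on past observations. We give a short proof of their theorem,
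under fewer hypotheses. The likelihood ratio is submultiplicative up to a constant
factor. A consistent test, however slow, beats this constant on one long block, and
Birkhoff's theorem then shows that the ratio decays exponentially. The proof uses
neither forgetting of the filter, nor the limit of the normalized log-likelihood, nor
large deviations. An example shows that, with infinitely many regimes, the continuity
hypothesis has to be understood as it is used in the original proof, namely as
continuity of the likelihood.
\end{abstract}

\section*{Introduction}

Markov-switching autoregressive models, popularized by Hamilton \cite{Ham}, describe a
time series $\{Y_k\}$ whose dynamics is selected at each step by an unobserved regime
$X_k$. In their non-homogeneous version (NHMS-AR), the recent observations also act on
the choice of the next regime. Ailliot and P\`ene \cite[Thm.~2]{AP} showed that the
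Maximum Likelihood Estimator (MLE) is consistent for these models. The purpose of this
paper is to prove their theorem by an elementary argument.

We keep their framework. The regimes belong to a compact metric space $E$ with a finite
Borel measure $\m_E$, and the observations to a complete separable metric space $K$ with
a $\sigma$-finite Borel measure $\m_K$. We fix an order $s\ge1$ and a parameter set
$\Theta\subset\mathbb R^d$, and we abbreviate $(Y_j,\dots,Y_k)$ to $Y_j^k$.

\begin{hypo}\label{hyp}
Under the parameter $\theta\in\Theta$, the pair $(X_k,Y_k)$ has, given the past, the
probability density function (pdf) $q_\theta(\cdot,\cdot|X_{k-1},Y_{k-s}^{k-1})$ with
respect to $\m_E\times\m_K$, where
$$q_\theta(x,y|x',w)=p_{1,\theta}(x|x',w)\,p_{2,\theta}(y|x,w),\qquad w\in K^s.$$
Here $p_{1,\theta}(\cdot|x',w)$ is a pdf on $E$ and $p_{2,\theta}(\cdot|x,w)$ is a pdf
on $K$.
\end{hypo}

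Two approaches to consistency are relevant here.
\begin{itemize}
\item The first goes back to Baum and Petrie \cite{BP} and was developed by Douc,
Moulines and Ryd\'en \cite{DMR}. One shows that the hidden chain, conditioned on the
observations, forgets its starting point. One then constructs predictive densities given
the infinite past, proves that the normalized log-likelihood converges uniformly, and
identifies the maximizers of the limit. This is the route of \cite{AP}, and forgetting
also underlies the later results \cite{PPS,LL} on time-varying transition
probabilities. Douc, Roueff and Sim \cite{DRS} give a general treatment of the
identification step, which starts from the filter given the infinite past.
\item The second uses subadditivity, as in Leroux \cite{Ler}. The work closest to ours
is that of Douc, Moulines, Olsson and van Handel \cite{DMOH} on hidden Markov models.
They bound the likelihood of a wrong parameter by a product over blocks, and treat the
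likelihood of the true parameter with the generalized Shannon--McMillan--Breiman theorem.
To separate the two growth rates they need tests with an exponentially small error, which
they obtain from a concentration inequality for geometrically ergodic chains. The
hypotheses of \cite{AP} specify no rate of convergence to equilibrium.
\end{itemize}

Our argument is a shortcut in the second approach. Under the hypotheses of \cite{AP}, the
likelihood \emph{ratio} is itself submultiplicative, up to a factor that does not depend
on the lengths of the blocks. It is therefore enough to find one block on which the
Kullback--Leibler divergence exceeds a fixed constant, and any consistent test provides
such a block. No growth rate has to be constructed or identified.

Several ingredients are borrowed. The passage from a parameter to a neighbourhood is
Wald's \cite{Wald}. The blocks, and the use of a test on empirical frequencies to bound
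a divergence from below, are in \cite{DMOH}. Playing a bounded defect of additivity
against the singularity of two invariant measures is the idea of Bowen's proof of the
uniqueness of equilibrium states \cite{Bow}; see also \cite{BJPP} for a related use of
subadditivity for relative entropies on a finite alphabet.

Section \ref{sec:main} states the theorem and compares its hypotheses with those of
\cite{AP}. Section \ref{sec:cont} discusses the continuity hypothesis. The complete
proof of the theorem is in Appendix \ref{app}, and does not depend on
Section~\ref{sec:cont}.

\section{A consistency result of MLE for NHMS-AR models}\label{sec:main}

The process $Z_k:=(X_k,Y_{k-s+1}^k)$, $k\ge0$, is a Markov chain on $E\times K^s$. We
realize it on the canonical space, with shift $\tau$, and write $\PP_{\theta,\nu}$ for
its law when $Z_0$ has distribution $\nu$ (and $\PP_{\theta,z}$ when $Z_0=z$). For
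$k\ge s$, Hypothesis \ref{hyp} gives $Z_k$ a pdf $Q_\theta^{*k}(\cdot|z)$ under
$\PP_{\theta,z}$, with respect to $\mu:=\m_E\times\m_K^{\otimes s}$. As in \cite{AP},
each $\theta$ is assumed to have an invariant probability $\bar\nu_\theta$, with pdf
$h_\theta$. We set $\Pb_\theta:=\PP_{\theta,\bar\nu_\theta}$ and denote by
$\Pb_\theta^Y$ the corresponding law of the observations.

The pdf of $Y_1^n$ given $X_0=x_0$ and $Y_{-s+1}^0$, evaluated at the observations, is
$$L_n(\theta,x_0):=\int_{E^n}\prod_{k=1}^n
q_\theta(x_k,Y_k|x_{k-1},Y_{k-s}^{k-1})\,d\m_E^{\otimes n}(x_1^n),$$
and the MLE $\hat\theta_{n,x_0}$ is any maximizer of $L_n(\cdot,x_0)$ on $\Theta$. The
true parameter is $\theta^*\in\Theta$. We put
$$\Theta^*:=\{\theta\in\Theta:\ \Pb_\theta^Y=\Pb_{\theta^*}^Y\},\qquad
g_\theta:=\int_Ep_{2,\theta}(Y_1|x,Y_{-s+1}^0)\,d\m_E(x).$$

\begin{theorem}\label{thm}
Let $x_0\in E$ and let $\nu$ be any probability on $E\times K^s$. Assume that $\Theta$ is
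compact and that the model is continuous in $\theta$, in the sense that, almost surely
under $\Pb_{\theta^*}$ and under $\PP_{\theta^*,\nu}$,
\begin{equation}\label{C}
\forall n\ge1,\quad \theta\mapsto L_n(\theta,x_0)\ \mbox{ is finite and continuous on }\Theta .
\end{equation}
Suppose in addition that, for some constants $p_{1,-}$ and $p_{1,+}$,
\begin{equation}\label{H1}
\forall\theta,x,x',w,\quad 0<p_{1,-}\le p_{1,\theta}(x|x',w)\le p_{1,+}<\infty,
\end{equation}
\begin{equation}\label{H2}
\Eb_{\theta^*}\Big[\log\big(\sup_\theta g_\theta/g_{\theta^*}\big)\Big]<\infty,
\end{equation}
\begin{equation}\label{H3}
\forall\theta\in\Theta,\ \mbox{ for $\mu$-a.e. }z,\quad
\lim_{k\to\infty}\|Q_\theta^{*k}(\cdot|z)-h_\theta\|_{L^1(\mu)}=0 .
\end{equation}
Then, $\PP_{\theta^*,\nu}$-almost surely, every limit value of $(\hat\theta_{n,x_0})_n$
belongs to $\Theta^*$.
\end{theorem}

Theorem 2 of \cite{AP} has two conclusions, one for the stationary process and one for
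an arbitrary initial law. The first is the case $\nu=\bar\nu_{\theta^*}$ above and the
second is the general case. The hypotheses compare as follows.
\begin{itemize}
\item Conditions \eqref{H1} and \eqref{H3} are conditions (1) and (5) of \cite{AP}.
\item Conditions (2) and (3) of \cite{AP} say that
$B_-:=\Eb_{\theta^*}|\log\inf_\theta g_\theta|$ and
$B_+:=\Eb_{\theta^*}|\log\sup_\theta g_\theta|$ are finite. They imply \eqref{H2}, whose
left-hand side is at most $B_-+B_+$.
\item Four hypotheses of \cite{AP} are dropped: the ergodicity of the true process, the
absolute continuity of $\Pb_{\theta^*}$ with respect to each $\Pb_\theta$, their
condition (4) on $\sup_w\int_Ep_{2,\theta}(Y_0|x,w)\,d\m_E(x)$, and, for the second
conclusion, positive Harris recurrence and aperiodicity.
\item Continuity is worded in \cite{AP} as continuity of $p_1$ and $p_2$ in $\theta$.
Their proof takes this to give \eqref{C}, and relies on \eqref{C} both for the existence
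of the MLE and for the continuity of the limiting contrast. We make this reading
explicit. Section \ref{sec:cont} shows that it is automatic in the usual cases, and that
the statement is false if continuity is only required separately for each regime of an
infinite set $E$.
\end{itemize}

\begin{remark}\label{rem}
According to \cite[Remark 3]{AP}, the absolute continuity hypothesis holds whenever
$q_\theta>0$, so it is meant for finite-dimensional marginals. If it were imposed on the
whole path space, the conclusion would be immediate without any continuity. Indeed
$\Pb_\theta$ is ergodic (Lemma \ref{lem:erg}), so $\Pb_{\theta^*}\ll\Pb_\theta$ would
force $\Pb_{\theta^*}=\Pb_\theta$, and we would have $\Theta^*=\Theta$.
\end{remark}

\section{Continuity in the parameter}\label{sec:cont}

We say that $p_1$ and $p_2$ are \emph{pointwise continuous} if they are continuous in
$\theta$ for each fixed value of their other arguments.

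\subsection{Sufficient conditions}

\begin{prop}
Assume that $\Theta$ is compact, that \eqref{H1} holds, and that $p_1$ and $p_2$ are
pointwise continuous. If $\theta\mapsto\int_Ep_{2,\theta}(y|x,w)\,d\m_E(x)$ is finite and
continuous for all $(y,w)$, then \eqref{C} holds for every $x_0$ and every sequence of
observations. This is the case if $E$ is finite, if $p_2$ is bounded, or if $p_2$ is
continuous in $(\theta,x)$.
\end{prop}

\begin{proof}
The integrand of $L_n(\theta,x_0)$ is continuous in $\theta$ and is at most
$p_{1,+}^n\prod_{k}p_{2,\theta}(Y_k|x_k,Y_{k-s}^{k-1})$. This bound and its integral over
$E^n$ are both continuous in $\theta$, so the generalized dominated convergence theorem
gives \eqref{C}. In each of the three cases listed, $p_{2,\theta}(y|x,w)$ is bounded in
$(\theta,x)$ for fixed $(y,w)$, and ordinary dominated convergence applies.
\end{proof}

The regime set is finite in both applications of \cite{AP} (the lynx and rainfall
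models), and $p_2$ is bounded in \cite{DMR}.

\subsection{A model for which pointwise continuity is not enough}

\begin{prop}
There is a model with $q_\theta>0$ and pointwise continuous $p_1$, $p_2$ which satisfies
all the other hypotheses of \cite[Thm.~2]{AP} (absolute continuity being understood for
finite-dimensional marginals), and for which the MLE exists but has no limit value in
$\Theta^*$.
\end{prop}

\begin{proof}
Take $E=K=[0,1]$ with the Lebesgue measure, $s=1$ and $p_1\equiv1$. For each $k\ge3$, cut
$[0,1]$ into $k^2$ closed intervals of equal length and form all the unions of exactly $k$
of them. List these sets, for $k=3,4,\dots$, as $A_1,A_2,\dots$ Then $A_j$ has measure
$1/k_j$ with $3\le k_j\to\infty$, and each finite subset of $[0,1]$ lies in some $A_j$.
Let $\Theta:=\{-1,0\}\cup\{1/j:j\ge1\}$ and $\theta^*:=-1$. With no dependence on $w$,
define $p_{2,-1}(y|x):=\frac12+y$, $p_{2,0}(y|x):=1$ and
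$$p_{2,1/j}(y|x):=\begin{cases}
\frac12\big(1+k_j\one_{A_j}(y)\big)&\mbox{if }0<x<2/(k_j-1),\\
1&\mbox{otherwise.}\end{cases}$$
For fixed $x$ we have $p_{2,1/j}(\cdot|x)=1$ for large $j$, so $p_2$ is pointwise
continuous. The pairs $(X_k,Y_k)$, $k\ge1$, are iid with a positive pdf, which gives the
hypotheses of ergodicity, recurrence and absolute continuity. The pdf
$f_\theta:=\int_Ep_{2,\theta}(\cdot|x)\,dx$ of $Y_k$ satisfies
$$f_{-1}(y)=\tfrac12+y,\qquad f_0(y)=1,\qquad
f_{1/j}(y)=1+\frac{k_j\one_{A_j}(y)-1}{k_j-1}.$$
All these functions take values in $[\frac12,2]$, so conditions (2)--(4) of \cite{AP}
hold. Moreover $\Theta^*=\{-1\}$. Since $f_{1/j}=2$ on $A_j$, the likelihood
$\prod_{k\le n}f_\theta(Y_k)$ attains its maximum $2^n$, and does so only at points of the
form $1/j$. Hence the limit values of the MLE are all nonnegative.
\end{proof}

\section{Conclusions}

The consistency theorem of \cite{AP} follows from two facts: cutting the sample changes
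the likelihood by a bounded factor, and distinct ergodic laws can be told apart by a
test. The first fact depends on the two-sided bound \eqref{H1}, so the argument as it
stands does not cover the models of \cite{DMOH} or \cite{LL} in which that bound fails.

\appendix
\section{Consistency: proof of Theorem \ref{thm}}\label{app}

Besides basic measure theory, we use only Birkhoff's theorem: if $T$ preserves a
probability $\PP$ and is ergodic, and if $\EE[f^+]<\infty$, then
$k^{-1}\sum_{j<k}f\circ T^j\to\EE[f]\in[-\infty,\infty)$ almost surely.

\subsection{Properties of the Markov chain}

We begin with a standard consequence of \eqref{H3}.

\begin{lemma}\label{lem:erg}
For every $\theta\in\Theta$, every initial law $\lambda$ and every event $A$,
\begin{equation}\label{mix}
\lim_{k\to\infty}\PP_{\theta,\lambda}(\tau^{-k}A)=\Pb_\theta(A).
\end{equation}
Moreover, $\tau^m$ is ergodic for $\Pb_\theta$, for every $m\ge1$.
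\end{lemma}

\begin{proof}
By the Markov property and \eqref{H3}, for $\mu$-a.e.\ $z$,
$$\PP_{\theta,z}(\tau^{-k}A)=\int\PP_{\theta,z'}(A)\,Q_\theta^{*k}(z'|z)\,d\mu(z')
\longrightarrow\Pb_\theta(A).$$
The law of $Z_s$ is absolutely continuous with respect to $\mu$, so \eqref{mix} follows
by dominated convergence from
$\PP_{\theta,\lambda}(\tau^{-s-k}A)=\EE_{\theta,\lambda}[\PP_{\theta,Z_s}(\tau^{-k}A)]$.

If $\tau^{-m}A=A$, then \eqref{mix} gives $\PP_{\theta,z}(A)=\Pb_\theta(A)$ for all $z$.
Hence $\Pb_\theta(A|Z_0,\dots,Z_{km})=\PP_{\theta,Z_{km}}(A)=\Pb_\theta(A)$ for all $k$.
So $A$ is independent of itself, and $\Pb_\theta(A)\in\{0,1\}$.
\end{proof}

\subsection{Likelihood and likelihood ratio}

Set $c:=p_{1,+}/p_{1,-}\ge1$ and $L_n(\theta):=L_n(\theta,x_0)$. By \eqref{H1}, changing
the conditioning regime in a single factor $p_{1,\theta}$ multiplies the integrand of the
likelihood by a number in $[c^{-1},c]$. Doing this in the first factor gives
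\begin{equation}\label{start}
c^{-1}L_n(\theta)\le L_n(\theta,x)\le c\,L_n(\theta),\qquad x\in E.
\end{equation}
If we replace $x_k$ by $x_0$ in the factor $p_{1,\theta}(x_{k+1}|x_k,Y_{k-s+1}^k)$, the
integral defining $L_{k+n}(\theta)$ splits into a product. So, with $0\cdot\infty=0$,
\begin{equation}\label{cut}
c^{-1}L_k(\theta)\,\big(L_n(\theta)\circ\tau^k\big)\le L_{k+n}(\theta)
\le c\,L_k(\theta)\,\big(L_n(\theta)\circ\tau^k\big).
\end{equation}

Under $\theta^*$ and any initial law, $L_n(\theta^*,X_0)$ is the conditional pdf of
$Y_1^n$ evaluated at $Y_1^n$, so it is almost surely positive and finite. By
\eqref{start}, the event $\{\forall n,\ 0<L_n(\theta^*)<\infty\}$ has probability one,
and by \eqref{cut} it is mapped into itself by $\tau$. On this event we define, for
nonempty $U\subset\Theta$,
$$R_n(U):=c^2\sup_{\theta\in U}\frac{L_n(\theta)}{L_n(\theta^*)}.$$
For measurability, the supremum is taken over a fixed countable dense subset of $U$. By
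\eqref{C} and compactness, under both $\Pb_{\theta^*}$ and $\PP_{\theta^*,\nu}$ it is
almost surely finite and equal to the supremum over $U$. The factor $c^2$ is chosen so
that \eqref{cut} gives
\begin{equation}\label{sub}
R_{k+n}(U)\le R_k(U)\,\big(R_n(U)\circ\tau^k\big).
\end{equation}
Since $p_{1,-}g_\theta\le L_1(\theta)\le p_{1,+}g_\theta$, we have
$R_1(U)\le c^3\sup_\theta g_\theta/g_{\theta^*}$. Thus \eqref{H2}, \eqref{sub} and
stationarity yield
\begin{equation}\label{int}
\Eb_{\theta^*}[\log^+R_n(U)]<\infty,\qquad n\ge1.
\end{equation}

\subsection{Behavior of the likelihood ratio on one block}

\begin{lemma}\label{lem:block}
For every $\theta\notin\Theta^*$, there exist $m\ge1$ and an open neighbourhood $U$ of
$\theta$ in $\Theta$ such that $\Eb_{\theta^*}[\log R_m(U)]<0$.
\end{lemma}

\begin{proof}
Let $\varepsilon:=1/(9c^8)$ and $\PP':=\PP_{\theta,\bar\nu_{\theta^*}}$, which has the
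same initial law as $\Pb_{\theta^*}$. Since $\Pb_\theta^Y\ne\Pb_{\theta^*}^Y$, there are
an event $B$ depending on finitely many observations and a number $b$ such that
$\Pb_\theta(B)<b<\Pb_{\theta^*}(B)$. Both laws are ergodic, so for large $N$ the event
$$A_N:=\Big\{\frac1N\sum_{j<N}\one_B\circ\tau^j>b\Big\}$$
satisfies $\Pb_{\theta^*}(A_N)>1/2$ and $\Pb_\theta(A_N)<\varepsilon$. Fix such an $N$.
By stationarity and \eqref{mix}, for $k$ large enough $A:=\tau^{-k}A_N$ satisfies
$$\Pb_{\theta^*}(A)>1/2,\qquad \PP'(A)<\varepsilon .$$
Choose $m\ge1$ such that $A$ depends only on $Y_{-s+1}^m$, and let
$W:=\varepsilon^{-1}\one_A+\one_{A^c}$.

With respect to $\bar\nu_{\theta^*}\times\m_K^{\otimes m}$, the vector $(Z_0,Y_1^m)$ has
pdf $L_m(\theta^*,X_0)$ under $\Pb_{\theta^*}$ and $L_m(\theta,X_0)$ under $\PP'$.
Therefore, by \eqref{start},
$$\Eb_{\theta^*}[W R_m(\{\theta\})]
\le c^4\,\Eb_{\theta^*}\Big[W\frac{L_m(\theta,X_0)}{L_m(\theta^*,X_0)}\Big]
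\le c^4\,\EE'[W]\le 2c^4 .$$
On the other hand, $\Eb_{\theta^*}[\log W]\ge\frac12\log(1/\varepsilon)=\log(3c^4)$.
Jensen's inequality gives
$$\Eb_{\theta^*}[\log R_m(\{\theta\})]
\le\log\Eb_{\theta^*}[WR_m(\{\theta\})]-\Eb_{\theta^*}[\log W]\le\log(2/3)<0 .$$
Finally, let $U_j$ be the open ball of $\Theta$ with center $\theta$ and radius $1/j$. By
\eqref{C}, $R_m(U_j)$ decreases almost surely to $R_m(\{\theta\})$. Monotone convergence
applies thanks to \eqref{int}, so $U:=U_j$ is suitable for large $j$.
\end{proof}

\subsection{Asymptotic behavior of the likelihood ratio}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $\theta\notin\Theta^*$, take $m$ and $U$ from Lemma \ref{lem:block}, and write
$R_n:=R_n(U)$. For $1\le r\le m$, iterating \eqref{sub} gives, $\Pb_{\theta^*}$-almost
surely,
$$\log R_{r+km}\le\log R_r+\sum_{j<k}\log R_m\circ\tau^{r+jm}.$$
By Birkhoff's theorem for $\tau^m$, the right-hand side divided by $k$ converges almost
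surely to $\Eb_{\theta^*}[\log R_m]<0$ (the limit being $-\infty$ if $R_r=0$). Hence the
event
$$G:=\Big\{\limsup_{n\to\infty}n^{-1}\log R_n<0\Big\}$$
satisfies $\Pb_{\theta^*}(G)=1$.

Under $\PP_{\theta^*,\nu}$ each $R_k$ is almost surely finite, so \eqref{sub} shows that
$\tau^{-k}G\subset G$ up to a null set. By \eqref{mix},
$$\PP_{\theta^*,\nu}(G)\ge\lim_{k\to\infty}\PP_{\theta^*,\nu}(\tau^{-k}G)
=\Pb_{\theta^*}(G)=1 .$$

Now $\hat\theta_{n,x_0}\in U$ implies $R_n\ge1$, since the MLE has at least the
likelihood of $\theta^*$. So, $\PP_{\theta^*,\nu}$-almost surely, $\hat\theta_{n,x_0}$
lies outside the open set $U$ for all large $n$, and has no limit value in $U$. As
$\Theta\subset\mathbb R^d$, countably many such sets $U$ cover $\Theta\setminus\Theta^*$.
The theorem follows.
\end{proof}

\end{document}
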